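# The Price of a Universal Mechanism under Local Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Private reports are usually collected before anyone knows what they will be used for. On a binary alphabet this costs nothing, because randomized response is optimal for every loss. We determine what it costs on large and open alphabets, for losses that are Lipschitz in the distribution and unchanged by renaming the symbols. The benchmark is the best fully interactive $\varepsilon$-private protocol with $n$ users, designed with the loss in hand. For distribution estimation, one non-interactive hashing mechanism matches this benchmark for all such losses at once, up to any fixed additive error, with $O(n)$ users on an alphabet of any size $S$. For general decisions, the number of users must grow by a factor of order $\min\{\log(S/(\varepsilon\sqrt n)),\varepsilon\sqrt n\}$. The same mechanism attains this factor, and on large alphabets no protocol does better.

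## 1 Introduction

A provider that deploys a locally private logging system chooses its randomizer once. The reports then serve analysts with different goals. One wants a histogram, another wants to know how heavy the tail is, and a third must decide which pages to cache. Since the raw data were never collected, information that the randomizer discards is lost to all of them.

Kairouz, Bonawitz and Ramage (2016) showed that for binary data the choice is easy: Warner's randomized response (W-RR) is minimax optimal under every loss. For larger alphabets they analyzed the $\ell_1$ and $\ell_2$ losses and introduced a hashed randomized response, O-RR, for open alphabets. Their simulations suggested that this one mechanism could serve a practitioner at any desired level of utility. They also found that the best decoder depends on the shape of the distribution.

**Universal mechanisms.** This paper asks what becomes of the binary theorem on large alphabets. We compare a mechanism fixed in advance with a competitor that has $n$ users, knows the loss, and may interact freely. The *price of universality* is the factor by which the fixed mechanism's population must exceed $n$ for it to keep up under every loss. Throughout, $\varepsilon\le1$, the alphabet has $S$ symbols, and $N=\varepsilon\sqrt n$.

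**Our contributions** are the following.

1. For distribution estimation, the price is a constant independent of $n$, $\varepsilon$ and $S$. This holds simultaneously for all symmetric Lipschitz losses, with no additivity or convexity assumption, and separately for each shape of the distribution. It is attained by U-RR, a non-interactive one-bit variant of O-RR (Section 4).
2. For arbitrary decisions, such as choosing a subset, a partition or a sketch, U-RR pays a factor $O(\min\{\log(2+S/N),N\})$ (Section 4).
3. This factor is optimal for all $S\ge N\ln^{10}N$, even among fully interactive protocols (Section 5).

**Related work.** Optimal mechanisms for particular losses are well understood. Ye and Barg (2018, 2019) established the asymptotic optimality of subset selection for $\ell_u^u$ losses with $1\le u\le2$; see also Pan (2026). Acharya et al. (2021) found the $\ell_1$ rate for sparse distributions. Issartel (2026) used moment matching to prove lower bounds for additive functionals under non-interactive mechanisms. None of these works compares one mechanism with all protocols over all symmetric losses.

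In the central model, universally optimal mechanisms exist for a single count (Ghosh et al., 2012) but not for histograms (Brenner and Nissim, 2014). The closest local result is *Releasing One Private State to Decision-Makers with Unknown Utilities* (2026). It concerns the release of a single state, for which it rules out exact universality on three or more symbols and computes the loss in value. Our question is how many additional samples restore universality.

Without privacy, single estimators that are optimal for many symmetric properties were given by Valiant and Valiant (2011), Acharya et al. (2017) and Han et al. (2018). There the data are given, so no mechanism has to be chosen. We borrow the fitting of a measure to unbiased moment estimates from Han et al., and moment-matched priors from Wu and Yang (2016). Isolating frequent symbols with a shared hash is standard (Bassily and Smith, 2015). Lemma 6 adapts the stability argument of Bousquet and Elisseeff (2002).

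## 2 Preliminaries

### 2.1 Local differential privacy

Users $u=1,\dots,n$ hold independent symbols $X_u$ drawn from a distribution $p$ in the simplex $\Delta_S$. A protocol $Q$ produces a transcript $Z$, which includes any public randomness. Users may speak many times, acting on their own symbol, their own coins and the public history. The transcript therefore has a density
$$\prod_{u=1}^n f_u(z,x_u)$$
with respect to a measure that does not depend on the data. The protocol is $\varepsilon$-locally differentially private if $f_u(z,x)\le e^\varepsilon f_u(z,x')$ for all $u,z,x,x'$. All protocols below satisfy this condition.

### 2.2 Universal mechanisms

Let the permutations of $[S]$ act on a set $\mathcal A$ of actions. A **decision loss** is a function $\ell:\Delta_S\times\mathcal A\to[0,1]$ such that
$$\ell(\pi p,\pi a)=\ell(p,a)\ \text{ for every permutation }\pi,\qquad |\ell(p,a)-\ell(p',a)|\le\|p-p'\|_1 .$$
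Examples are the mass missed by a cache of $j$ symbols, and the largest load when the symbols are divided among servers.

An **estimation loss** is a decision loss with $\mathcal A=\Delta_S$ that is also $1$-Lipschitz in $a$ for the $\ell_1$ norm. Up to scaling, this class contains every symmetric norm of $p-a$ that is dominated by $\ell_1$. It also contains the error $|F(p)-F(a)|$ in any symmetric Lipschitz property $F$, and the distance between shapes,
$$d(p,a)=\min_\pi\|\pi p-a\|_1 .$$

**Privacy vs. universality.** For a rule $\hat a$ applied to the transcript, let $R_\ell(Q,\hat a;p)=\mathbb E\,\ell(p,\hat a(Z))$, and define
$$r_\ell(Q)=\inf_{\hat a}\sup_p R_\ell(Q,\hat a;p),\qquad r_{\ell,\varepsilon,S,n}=\inf_{Q\text{ with }n\text{ users}}r_\ell(Q).$$
A protocol $Q^*$ is **$\delta$-universal** for a class of losses if $r_\ell(Q^*)\le r_{\ell,\varepsilon,S,n}+\delta$ for every $\ell$ in the class. The **price** of the class is the least number of users of such a protocol, divided by $n$.

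## 3 Binary Alphabets

Our information bounds all come from the optimality of W-RR for binary data. We use its multi-party form, due to Kairouz, Oh and Viswanath (2015).

**Proposition 1.** *Let $P_p$ be the law of the transcript of an $n$-user protocol. Fix $p^0,p^1\in\Delta_S$ and put $p^t=(1-t)p^0+tp^1$.*

*(a) $\mathrm{KL}(P_{p^t}\|P_{p^0})\le2N^2t^2$.*

*(b) For every event $E$, the function $t\mapsto P_{p^t}(E)$ is a polynomial whose modulus is at most $e^{N^2|t|^2}$ for all complex $t$.*

*(c) $\mathrm{TV}(P_p,P_{p'})\le N\|p-p'\|_1$ for all $p,p'$.*

*(d) For two fixed datasets that differ in $j$ users, the transcript laws have KL divergence at most $j\varepsilon^2/2$.*

**Proof.** See Supplementary Section A.

## 4 Open Alphabets, Hashing, and Simulation

### 4.1 U-RR: O-RR with shared hashes

**Encoding.** The building block is O-RR with two outputs and one cohort per user, also called binary local hashing (Wang et al., 2017). A user with input $b$ receives fresh public random signs $g(\cdot)$. She reports the sign $Y$ obtained by applying W-RR to $g(b)$.

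Her score for a candidate input $c$ is $T_c=Yg(c)\coth(\varepsilon/2)$. If her input equals $c$ with probability $P_c$, then
$$\mathbb ET_c=P_c,\qquad |T_c|\le3/\varepsilon,\qquad \mathbb E\,T_cT_{c'}=0\quad(c\ne c').\tag{1}$$
The average score $\hat P_c$ over $m=\lceil Mn\rceil$ users therefore satisfies
$$\mathbb E|\hat P_c-P_c|\le\frac{3}{N\sqrt M},\qquad \mathbb P\big(\pm(\hat P_c-P_c)\ge t\big)\le e^{-MN^2t^2/18}.\tag{2}$$

U-RR has parameters $\theta$ and $M$. It draws two independent, uniformly random functions, shared by all users:
$$\mathrm{hash}_1:[S]\to[\lceil N/\theta^2\rceil],\qquad \mathrm{hash}_2:[S]\to[\lceil\sqrt N\rceil].$$
Three batches of $m$ users then run the building block. Batch 1 applies it to the *coarse bucket* $\mathrm{hash}_1(X)$. Batch 2 applies it to the *fine bucket* $(\mathrm{hash}_1(X),\mathrm{hash}_2(X))$. Batch 3 applies it to $X$ itself.

**Decoding.** The decoder imitates a given competitor $(Q,\hat a)$. If $S<N/\theta^2$, it projects the batch-3 estimate onto $\Delta_S$ in $\ell_1$ and runs the competitor on the result.

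For larger $S$, put
$$\Lambda=\ln(S/N),\qquad w=\sqrt{\ln N}/N,\qquad L=\lceil100\ln N\rceil .$$
For a nonnegative vector $v$ with sum $|v|$, let $\langle v\rangle=v/|v|$ if $|v|\ge1/2$, and $\langle v\rangle=2v+(1-2|v|)\,\mathrm{unif}$ otherwise. This map into $\Delta_S$ is $4$-Lipschitz in $\ell_1$ and commutes with permutations. The decoder takes five steps.

1. *Head.* Let $h_i$ be the batch-1 estimate for coarse bucket $i$, and let $H=\{i:h_i\ge\theta/N\}$. The *tail* $p^{\rm tail}$ is $p$ with all symbols in these buckets set to zero.
2. *Tail.* Use batch 2 to estimate the first $L$ power sums of $p^{\rm tail}$. Fit a probability measure $\mu$ on $[0,w]$ to them, as specified in Supplementary Section C.2.
3. *Lists.* For $i\in H$, let $A_i$ be the set of symbols in bucket $i$ whose batch-3 estimate is at least $h_i/2$. Let $\mathcal R=H$ for decision losses, and $\mathcal R=\{i\in H:(Nh_i)^2\ge\theta^3\Lambda\}$ for estimation losses.
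4. *Simulation.* Draw independent uniform labels $\omega_i\in[S]$ for $i\in H$, and draw $\tilde\xi\sim\mu^{\otimes S}$. Put $h_\omega=\sum_{i\in H}h_ie_{\omega_i}$. Run $Q$ on $n$ imaginary users drawn from $\langle h_\omega+\tilde\xi\rangle$, obtaining $\tilde Z$. Let $\mathcal G$ record $\tilde\xi$, $\tilde Z$, which users came from each term $h_ie_{\omega_i}$, and the symbols of all other users. Because the transcript density is a product, the $\omega_i$ are independent given $\mathcal G$. Call their conditional laws $\kappa_i$.
5. *Relabeling.* For each $i\in\mathcal R$ and $x\in A_i$, draw a label independently from $\kappa_i$. If that label occurs only once among all the draws, assign it to $\sigma(x)$. Complete $\sigma$ to a permutation uniformly at random, and output $\sigma^{-1}\hat a(\tilde Z)$.

### 4.2 Theoretical Analysis

Let $N\ge1$ and $0<\delta<1/2$, and let $C$ be a sufficiently large absolute constant.

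**Theorem 2.** *For every $S$, U-RR with at most $\delta^{-C}n$ users is $\delta$-universal for estimation losses. More precisely, for every $n$-user protocol $Q$ and rule $\hat a$, the decoder $a^*$ above satisfies*
$$R_\ell(\text{U-RR},a^*;p)\ \le\ \sup_{p':\,d(p,p')\le\delta}R_\ell(Q,\hat a;p')+\delta\tag{3}$$
*for every $p$ and every estimation loss $\ell$.*

**Theorem 3.** *The same conclusions hold for all decision losses with at most*
$$\delta^{-C}\,n\cdot\min\{\ln(2+S/N),\,N\}$$
*users.*

**Proof sketch.** Batch 1 gives the sizes of the frequent symbols. The competitor's transcript depends on the shape of the tail only through $L$ moments, which batch 2 supplies. Its loss is also nearly unchanged if the tail is redrawn after it has acted. So only the labels of the frequent symbols remain.

For a decision loss, each list must be short enough to fit inside the competitor's uncertainty about the label. A factor $\Lambda$ makes the lists singletons. A factor $N$ makes them more informative than all the reports of the competitor's users who hold that symbol.

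For an estimation loss, a label is either identifiable at constant cost, or so uncertain that the competitor's estimate puts almost no mass on it. In the second case the label can be ignored. The full proof is in Supplementary Sections B and C.

## 5 The Limit of Universality

**Theorem 4.** *There are absolute constants $c,\delta_0,N_0>0$ with the following property. Let $N\ge N_0$ and $S\ge N\ln^{10}N$. For every protocol $Q^*$ with at most*
$$c\,n\cdot\min\{\ln(S/N),\,N\}$$
*users, there are a decision loss $\ell$ and a two-round protocol $Q$ with $n$ users such that $r_\ell(Q^*)>r_\ell(Q)+\delta_0$.*

For fixed $\delta\le\delta_0$, and $N,S$ in this range, Theorems 2–4 give:

| Class of losses | Price of universality |
|---|---|
| Estimation losses | $O(1)$ |
| Decision losses | $\Theta(\min\{\log(S/N),N\})$ |

**Proof sketch.** The hard distribution is uniform on $s\asymp N$ symbols. The loss comes with a random codebook in $\mathbb R^s$. The analyst must assign codewords to symbols and predict the sum of the codewords on the support. A protocol that knows the codebook can measure this sum directly.

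A protocol that does not know the codebook may still choose the assignment after seeing its reports, and this freedom is the main obstacle. We show that every high-entropy posterior splits into families of supports that reuse the same symbols many times while overlapping little in pairs. Such a family imposes more constraints than an assignment can satisfy. The full proof is in Supplementary Section D.

## 6 Conclusion

For distribution estimation, the universal optimality of randomized response extends to every alphabet, up to a constant factor in users and an additive error in risk. For general decisions, knowing the question in advance is worth a factor that grows with the logarithm of the alphabet size and saturates at order $\varepsilon\sqrt n$.

These results concern the information in the reports. The constants are large, and the decoder need not be efficient. The loss in Theorem 4 is not convex by construction, and we do not know the price of convex decision losses. The regime in which $\varepsilon$ grows with $n$ also remains open.

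## References

- Acharya, J., Das, H., Orlitsky, A., and Suresh, A. T. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. *ICML*, 2017.
- Acharya, J., Kairouz, P., Liu, Y., and Sun, Z. Estimating sparse discrete distributions under local privacy and communication constraints. *ALT*, 2021.
- Bassily, R. and Smith, A. Local, private, efficient protocols for succinct histograms. *STOC*, 2015.
- Bousquet, O. and Elisseeff, A. Stability and generalization. *JMLR*, 2002.
- Brenner, H. and Nissim, K. Impossibility of differentially private universally optimal mechanisms. *SIAM J. Comput.*, 2014.
- Duchi, J., Jordan, M., and Wainwright, M. Minimax optimal procedures for locally private estimation. *JASA*, 2018.
- Ghosh, A., Roughgarden, T., and Sundararajan, M. Universally utility-maximizing privacy mechanisms. *SIAM J. Comput.*, 2012.
- Han, Y., Jiao, J., and Weissman, T. Local moment matching. *COLT*, 2018.
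- Issartel, Y. Functional estimation under local differential privacy. arXiv:2611.25063, 2026.
- Kairouz, P., Bonawitz, K., and Ramage, D. Discrete distribution estimation under local privacy. *ICML*, 2016.
- Kairouz, P., Oh, S., and Viswanath, P. Secure multi-party differential privacy. *NeurIPS*, 2015.
- Pan, M. Strict optimality of frequency and distribution estimation under local differential privacy. arXiv:2603.11523, 2026.
- *Releasing one private state to decision-makers with unknown utilities.* arXiv:2612.08562, 2026.
- Valiant, G. and Valiant, P. Estimating the unseen. *STOC*, 2011.
- Wang, T., Blocki, J., Li, N., and Jha, S. Locally differentially private protocols for frequency estimation. *USENIX Security*, 2017.
- Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.
- Ye, M. and Barg, A. Optimal schemes for discrete distribution estimation under locally differential privacy. *IEEE Trans. Inf. Theory*, 2018.
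- Ye, M. and Barg, A. Optimal locally private estimation under $\ell_p$ loss for $1\le p\le2$. *Electron. J. Stat.*, 2019.

---

# Supplementary Material

## A Proof of Proposition 1

Suppose that a bit $b_u$ selects which of two fixed distributions user $u$'s symbol is drawn from. Averaging $f_u$ over the selected distribution gives functions $F_u(z,0)$ and $F_u(z,1)$ that are within a factor $e^\varepsilon$ of each other. Define
$$k_u(z,y)=\frac{e^\varepsilon F_u(z,y)-F_u(z,1-y)}{e^\varepsilon-1}\ge0 .$$
Then $F_u(z,b)=\sum_yQ_{\rm WRR}(y|b)\,k_u(z,y)$. The matrix $Q_{\rm WRR}^{\otimes n}$ is stochastic and invertible, so $\prod_uk_u(z,y_u)$ integrates to one for every $y$. Hence $Z$ is a randomized function of the $n$ bits released by W-RR. Part (d) follows, since W-RR has divergence $\varepsilon\tanh(\varepsilon/2)\le\varepsilon^2/2$.

Under $p^t$, take the $b_u$ to be independent Bernoulli$(t)$. Relative to $t=0$, each released bit has likelihood ratio $1+tU$, where
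$$\mathbb EU=0,\qquad \mathbb EU^2=(e^\varepsilon-1)^2/e^\varepsilon\le2\varepsilon^2 .$$
Bounding KL by $\chi^2$ for each bit gives (a). For complex $t$ we have $\mathbb E|1+tU|^2\le1+2\varepsilon^2|t|^2$, and Cauchy–Schwarz gives (b).

For (c), write $p$ and $p'$ as mixtures that give weight $1-t$ to a common distribution, with $t=\|p-p'\|_1/2$. Apply (a) and Pinsker's inequality to each. ∎

We also use a standard fact. Let $U$ be uniform on a finite set $\mathcal U$, and let $\kappa$ be its posterior given an observation that carries mutual information $I$. Then
$$\mathbb P\big(|\mathcal U|\,\kappa(U)>e^t\big)\le(I+1)/t.\tag{4}$$
Indeed, $\ln(|\mathcal U|\kappa(U))$ has mean $I$, and its negative part has mean at most $1$.

## B Two Lemmas about the Tail

Fix an $n$-user protocol and a nonnegative vector $h\in\mathbb R^S$. The first lemma is a fully interactive counterpart of the mixture bound of Issartel (2026), in a form that does not depend on $S$.

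**Lemma 5.** *Let $\mu,\nu$ be probability measures on $[0,w]$ with the same first $L$ moments. Suppose their mean $m_1$ satisfies $Sm_1\le2$ and $|h|+Sm_1\ge3/4$. For large $N$, the transcript laws under $\langle h+\xi\rangle$ with $\xi\sim\mu^{\otimes S}$ and with $\xi\sim\nu^{\otimes S}$ are within $1/N$ in total variation.*

**Proof.** Fix an event, and change the law of one coordinate $\xi_x$ at a time. Condition on the other coordinates, and let $v$ be $h+\xi$ with $\xi_x$ set to zero. Let $F(\zeta)$ be the probability of the event under $\langle v+\zeta e_x\rangle$.

Suppose $|v|\ge1/2$. Then this distribution is a mixture of $v/|v|$ and $e_x$, with weight $t=\zeta/(|v|+\zeta)$ on $e_x$. For complex $|\zeta|\le2w$ we have $|t|\le8w$. By Proposition 1(b), $F$ is analytic on this disc and bounded by $N^{64}$. Its $l$-th Taylor coefficient is thus at most $N^{64}(2w)^{-l}$ in modulus.

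The $l$-th moments of $\mu$ and $\nu$ agree for $l\le L$, and otherwise differ by at most $w^{l-1}m_1$. Therefore
$$\Big|\int F\,d(\mu-\nu)\Big|\le N^{64}2^{-L}m_1/w\le N^{-4}m_1 .$$

If $|v|<1/2$, Proposition 1(c) shows that $F$ is $4N$-Lipschitz, so the difference is at most $8Nm_1$. We have $\mathbb E|v|\ge5/8$ and $\sum_y\mathbb E\xi_y^2\le2w$. The lower-tail bound for sums of nonnegative variables gives this case probability at most $e^{-1/(256w)}$.

Summing over $x$ and using $Sm_1\le2$ proves the lemma. ∎

**Lemma 6.** *Let $\xi,\xi'$ be independent with law $\nu^{\otimes S}$, and let $Z$ be the transcript under $\langle h+\xi\rangle$. For every decision loss and every rule,*
$$\big|\mathbb E\,\ell(\langle h+\xi'\rangle,\hat a(Z))-\mathbb E\,\ell(\langle h+\xi\rangle,\hat a(Z))\big|\le32N\,\mathbb E\|\xi\|_2^2 .$$

**Proof.** In the first argument of $\ell$, replace $\xi_x$ by $\xi'_x$ one coordinate at a time. At step $x$, condition on all other coordinates of both vectors, and write $(t,t')=(\xi_x,\xi'_x)$.

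The change in loss is a function $D(a)$ with $|D|\le4|t-t'|$, and it changes sign when $t$ and $t'$ are exchanged. Its expectation is therefore the average over $(t,t')$ of
$$\tfrac12(\mathbb E_t-\mathbb E_{t'})D(\hat a(Z)),$$
where the subscript is the value of $\xi_x$ that generates $Z$.

By Proposition 1(c), the two transcript laws are within $4N|t-t'|$ in total variation. So this term is at most $16N(t-t')^2$ in absolute value. Since $\mathbb E(t-t')^2\le2\mathbb Et^2$, summing over $x$ finishes the proof. ∎

## C Proof of Theorems 2 and 3

Let $\theta$ be below a small absolute constant. For Theorem 2 take $M=\theta^{-6}$. For Theorem 3 take
$$M=\theta^{-6}+576\,\theta^{-2}\min\{\Lambda_+,N\}.$$
We may assume $N\ge\theta^{-C_0}$ for a large absolute constant $C_0$. Indeed, a competitor can ignore users, so we can first multiply $n$ by $\lceil\theta^{-2C_0}\rceil$.

We will construct a random $p'$ such that
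$$\mathbb E\,d(p,p')=O(\theta),\qquad R_\ell(\text{U-RR},a^*;p)\le\mathbb E\,R_\ell(Q,\hat a;p')+O(\theta).\tag{5}$$
Taking $\theta$ to be a small multiple of $\delta^2$ and applying Markov's inequality then gives (3).

If $S<N/\theta^2$, the projected estimate has expected $\ell_1$ error at most $6\theta$ by (2), and it serves as $p'$. From now on, $S\ge N/\theta^2$.

### C.1 The head

Let $P_i$ be the mass of coarse bucket $i$, and let $p_i^*$ be its largest probability (zero if the bucket is empty). Put
$$\eta_i=|h_i-P_i|+2(P_i-p_i^*),\qquad \eta=\sum_{i\in H}\eta_i .$$
By (2), $\sum_i\mathbb E|h_i-P_i|\le6\theta$, where the sum runs over all coarse buckets. Also,
$$\mathbb E\sum_iP_i(P_i-p_i^*)\le\sum_{x\ne y}p_xp_y\,\mathbb P(\mathrm{hash}_1(x)=\mathrm{hash}_1(y))\le\theta^2/N .$$
Every $i\in H$ has either $P_i\ge\theta/(2N)$ or $P_i\le|h_i-P_i|$. It follows that $\mathbb E\eta=O(\theta)$.

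Call $i\in H$ *clean* if $\eta_i\le h_i/4$, and let $x_i$ be the most likely symbol in a clean bucket. Then $p_{x_i}\ge3h_i/4$, and every other symbol in the bucket has probability at most $h_i/4$. Moreover,
$$\sum_{i\in H\text{ not clean}}h_i\le4\eta,\qquad\Big\|p-p^{\rm tail}-\sum_{i\text{ clean}}h_ie_{x_i}\Big\|_1\le6\eta.\tag{6}$$

Let $n_i$ be the number of symbols other than $x_i$ in a clean bucket. Each fixed symbol shares its bucket with at most $\theta^2S/N$ others on average. Since $h_i\le\frac43p_{x_i}$,
$$\mathbb E\sum_{i\text{ clean}}h_in_i\le2\theta^2S/N.\tag{7}$$
Finally, $P_i\le\theta/N+|h_i-P_i|$ for $i\notin H$. Multiplying by $P_i$ and summing gives
$$N\,\mathbb E\|p^{\rm tail}\|_2^2=O(\theta).\tag{8}$$

### C.2 The tail

**Estimating the moments.** Let $K_0=2\cdot10^8$ and $\rho=w/K_0$. By (2), with probability $1-O(\theta)$ every coarse bucket outside $H$ has mass at most $\rho/2$. Condition on the shared hashes and batch 1, and suppose this holds.

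For a fine bucket $c$ inside such a coarse bucket, let $y_c=P_c/\rho\le1/2$. For $1\le l\le L$, let $U_{c,l}$ be the average, over all sets of $l$ users in batch 2, of the product of their scaled scores $T_c/\rho$. Then $\mathbb EU_{c,l}=y_c^l$.

Two random sets of $l$ users share exactly $j$ users with probability at most $\binom lj(l/m)^j$. Hence (1) gives
$$\mathbb EU_{c,l}^2\le\Big(y_c^2+\frac{9l}{m\varepsilon^2\rho^2}\Big)^l\le1 .$$
For $c\ne c'$, overlapping sets of users contribute zero to $\mathbb E\,U_{c,l}U_{c',l}$, so the covariance is nonpositive. Thus $\sum_cU_{c,l}$ has variance at most the number of fine buckets, which is at most $4N^{3/2}/\theta^2$.

It remains to account for collisions. An $l$-tuple that is not constant has an entry that differs from its first entry. Therefore
$$0\le y_c^l-\sum_{x\in c}(p_x/\rho)^l\le(l-1)y_c^{l-2}\sum_{x\ne x'\in c}\frac{p_xp_{x'}}{\rho^2}\le\sum_{x\ne x'\in c}\frac{p_xp_{x'}}{\rho^2}.$$
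Summed over all fine buckets, the right side has unconditional mean at most $K_0^2\sqrt N$.

Let $\alpha=\sum_x\delta_{p^{\rm tail}_x}$, a measure of mass $S$. Chebyshev's and Markov's inequalities show that, with probability $1-O(\theta)$,
$$\Big|\sum_cU_{c,l}-\int(t/\rho)^l\,d\alpha\Big|\le N^{4/5}\qquad(1\le l\le L).\tag{9}$$

**Fitting a measure.** The decoder picks any nonnegative measure $\hat\alpha$ on $[0,w]$, of mass $S$, that satisfies (9) in place of $\alpha$. If none exists, it takes $S\delta_0$.

Let $t_0,\dots,t_L\in[0,w]$ maximize the absolute value of the Vandermonde determinant. Their Lagrange polynomials $\Psi_j$ then satisfy $|\Psi_j|\le1$ on $[0,w]$. With $\gamma=2LN^{17/20}$, the decoder sets
$$\mu\ \propto\ \hat\alpha+\gamma\sum_j\delta_{t_j}.$$

The padding allows an exact match of moments. Bernstein's lemma states that a polynomial of degree $L$ bounded by $1$ on $[-1,1]$ is bounded by $(|\zeta|+|\zeta^2-1|^{1/2})^L$ at complex $\zeta$. Consequently,
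$$|\Psi_j(t)|\le(1+5/\sqrt{K_0})^L\le N^{1/20}\qquad\text{for complex }|t|\le\rho .$$
By Cauchy's estimate, the same bound holds for the coefficients of $\Psi_j$ in powers of $t/\rho$. Under (9), the numbers $c_j=\int\Psi_j\,d(\hat\alpha-\alpha)$ thus satisfy $|c_j|\le\gamma$.

For the analysis only, define the probability measure
$$\nu\ \propto\ \alpha+\sum_j(\gamma+c_j)\delta_{t_j}.$$
By Lagrange interpolation, $\mu$ and $\nu$ have the same first $L$ moments. The mass added to $\alpha$ is $(L+1)\gamma\le N^{9/10}$.

**Comparing $\nu$ with the true tail.** For $\xi\sim\nu^{\otimes S}$, we claim that
$$N\,\mathbb E\|\xi\|_2^2\le N\|p^{\rm tail}\|_2^2+\theta,\qquad\mathbb E\,d(\xi,p^{\rm tail})\le N^{9/10}w+\sqrt{2w}\le\theta.\tag{10}$$
The first bound follows from $N\cdot N^{9/10}w^2\le\theta$.

For the second, use $d(v,v')=\int|F_v-F_{v'}|\,dt$, where $F_v(t)=\#\{x:v_x>t\}$. We have $|\mathbb EF_\xi-F_{p^{\rm tail}}|\le N^{9/10}$ on $[0,w]$. We also have $\mathbb E|F_\xi-\mathbb EF_\xi|\le(\mathbb EF_\xi)^{1/2}$, whose integral is at most $\sqrt{2w}$ by Cauchy–Schwarz.

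**The good event.** From here on we work on the event that $\eta\le1/8$, that all coarse buckets outside $H$ have mass at most $\rho/2$, and that (9) holds. This event does not involve batch 3. Its complement has probability $O(\theta)$, and there we set $p'=p$.

On the good event, $\sum_{i\in H}h_i\le2$ and $|H|\le2N/\theta\le2\theta S$. The hypotheses of Lemma 5 hold for every $h_\omega$.

### C.3 The lists

Write $\theta_i=Nh_i\ge\theta$ and $\beta_i=e^{-M\theta_i^2/288}\le\theta$. By (2), a clean $x_i$ is missing from $A_i$ with probability at most $\beta_i$. Likewise, a symbol of probability at most $h_i/4$ enters $A_i$ with probability at most $\beta_i$. At most $4N/\theta$ symbols have probability above $\theta/(4N)$, so
$$\mathbb E\sum_{i\in H}|A_i|\le4N/\theta+\theta S\le5\theta S.\tag{11}$$

Given $\mathcal G$, the labels $\omega_i$ are independent with laws $\kappa_i$. So for each clean $i\in\mathcal R$ with $x_i\in A_i$, we may take the label drawn for $x_i$ in step 5 to be $\omega_i$ itself. This does not change the law of the output. Call $i\in\mathcal R$ *matched* if it is clean, $x_i\in A_i$, and no other draw equals $\omega_i$. In that case $\sigma(x_i)=\omega_i$.

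We claim that
$$\mathbb E\sum_{i\in\mathcal R\text{ not matched}}h_i=O(\theta).\tag{12}$$
Buckets that are not clean, and symbols missing from their lists, contribute $O(\theta)$. A draw for another list $j$ has the same joint law with $\omega_i$ as $\omega_j$ does, so it equals $\omega_i$ with probability $1/S$. By (11), these draws contribute $O(\theta)$.

There remain the $k_i=|A_i\setminus\{x_i\}|$ other draws for list $i$. Averaging over batch 3 gives $\mathbb Ek_i\le n_i\beta_i$. We distinguish two cases.

*Theorem 2, and Theorem 3 with $\Lambda\le N$.* Here $\beta_i\le e^{-\Lambda}=N/S$ for all $i\in\mathcal R$. By (7), the clean buckets with $k_i>0$ contribute $O(\theta^2)$.

*Theorem 3 with $\Lambda>N$.* On average, at most $2nh_i$ imaginary users come from term $i$. Proposition 1(d) gives $I(\omega_i;\mathcal G)\le N\theta_i$. Put $u_i=2N\theta_i/\theta$. By (4), $\kappa_i(\omega_i)\le e^{u_i}/S$ except with probability $\theta$. So one of the $k_i$ draws equals $\omega_i$ with probability at most $\theta+k_ie^{u_i}/S$. The choice of $M$ gives $\beta_ie^{u_i}\le1$, and (7) completes the proof of (12).

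### C.4 Relabeling

Let $D$ be the set of labels assigned by the draws in step 5. Off the lists $A_i$, $i\in\mathcal R$, the map $\sigma$ is a uniform injection into $[S]\setminus D$.

We can generate this injection from an independent uniform permutation $\sigma'$. Copy $\sigma'$, and redirect the symbols that land in $D$ to uniformly random free labels outside $D$. By symmetry this gives the right law. By (11), it redirects expected mass $O(\theta)$.

Together with (6) and (12), this gives $\mathbb E\|\sigma p-v'\|_1=O(\theta)$, where
$$v'=\sum_{i\in\mathcal R}h_ie_{\omega_i}+\sum_{i\in H\setminus\mathcal R\text{ clean}}h_ie_{\sigma'(x_i)}+\sigma'p^{\rm tail}.$$
Put $v=h_\omega+\sigma'p^{\rm tail}$ and $a=\hat a(\tilde Z)$. The decoder's loss is $\ell(p,\sigma^{-1}a)=\ell(\sigma p,a)$. We claim that
$$\mathbb E\,\ell(\sigma p,a)\le\mathbb E\,\ell(\langle v\rangle,a)+O(\theta),\qquad\mathbb E\,d(p,\langle v\rangle)=O(\theta).\tag{13}$$

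If $\mathcal R=H$, then $v'=v$ and (13) follows. Otherwise we are in the setting of Theorem 2, so $a\in\Delta_S$. For $i\in H\setminus\mathcal R$ we have $\theta^2\le\theta_i^2<\theta^3\Lambda$. In particular, $\Lambda>1/\theta$.

Apply Proposition 1(a), conditionally on $\tilde\xi$ and the other labels. It gives $I(\omega_i;\tilde Z)\le8\theta_i^2$. At most $Se^{-\Lambda/2}$ entries of $a$ exceed $(SN)^{-1/2}$. Using (4) with $t=\Lambda/4$,
$$\mathbb P\big(a_{\omega_i}>(SN)^{-1/2}\big)\le\frac{4(8\theta_i^2+1)}{\Lambda}+e^{-\Lambda/4}=O(\theta).$$

Call a clean $i\in H\setminus\mathcal R$ *movable* if $a_{\omega_i}\le(SN)^{-1/2}$ and each of $\omega_i,\sigma'(x_i)$ occurs only once among all the labels $\omega_j,\sigma'(x_j)$. Since $|H|\le2\theta S$, each such $i$ is movable with probability $1-O(\theta)$.

Let $\pi$ exchange $\omega_i$ with $\sigma'(x_i)$ for every movable $i$. The permutation $\sigma'$ is independent of $(\omega,a)$, so the expected tail mass on the exchanged labels is at most $|H|/S$. Hence $\mathbb E\|\pi v'-v\|_1=O(\theta)$. Similarly,
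$$\mathbb E\|\pi a-a\|_1\le\frac{4N}{\theta}\Big(\frac1{\sqrt{SN}}+\frac1S\Big)=O(\theta).$$
Now $\ell(\langle v'\rangle,a)=\ell(\langle\pi v'\rangle,\pi a)$, and $\ell$ is Lipschitz in both arguments. This proves (13).

### C.5 Completing the proof

Condition on the shared hashes and all three batches. The vector $\sigma'p^{\rm tail}$ is a uniform rearrangement of the tail, independent of $(\omega,\tilde Z)$. By (10), it can be coupled within expected distance $\theta$ to a vector $\xi'\sim\nu^{\otimes S}$ that is also independent of $(\omega,\tilde Z)$. By (13), the decoder's risk is therefore at most
$$\mathbb E\,\ell(\langle h_\omega+\xi'\rangle,\hat a(\tilde Z))+O(\theta).$$

Let $\xi$ be an independent copy of $\xi'$, put $p'=\langle h_\omega+\xi\rangle$, and let $Z$ be the transcript of $Q$ under $p'$. Given $\omega$, Lemma 5 replaces $\tilde Z$ by $Z$ at cost $1/N$. Lemma 6 then replaces $\xi'$ by $\xi$, at expected cost $O(\theta)$ by (8) and (10).

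The resulting expression is $\mathbb E\,R_\ell(Q,\hat a;p')$. Finally, (10) and (13) give $\mathbb E\,d(p,p')=O(\theta)$. This establishes (5). ∎

## D Proof of Theorem 4

Notation in this section is independent of Section C. Bars $|\cdot|$ denote Euclidean length or cardinality, and $o(1)$ refers to $N\to\infty$.

Fix $\tau>0$ so small that the binary entropy of $2\tau$ is at most $10^{-7}$ nats. A large constant $\Gamma$ and a small constant $c_0$, both depending only on $\tau$, are chosen in D.2. Put $s=\lfloor c_0N\rfloor$.

If $S\le e^{s/10^8}$, let $S_0=S_1=S$. Otherwise let $S_1=\lfloor e^{s/10^8}\rfloor$ and $S_0=\lfloor S_1^{1/3}\rfloor$.

### D.1 The loss

Draw independent codewords $g_1,\dots,g_{S_1}\sim\mathcal N(0,I_s/s)$. An action is a pair $(\phi,y)$, where $y\in\mathbb R^s$ and $\phi:[S]\to[S_1]$ has fibers of size at most $\lceil S/S_1\rceil$. Permutations act by $\pi(\phi,y)=(\phi\circ\pi^{-1},y)$.

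The action *fits* a set $X$ with $|X|\le s$ if:

- $\phi$ is injective on $X$;
- the matrix with columns $g_{\phi(x)}$, $x\in X$, has operator norm at most $3$;
- $\big|\sum_{x\in X}g_{\phi(x)}-y\big|\le\sqrt{\tau s}$.

Let $m(p,X)=\sum_{x\in X}\min\{p_x,1/s\}$. Let $m^*(p)$ be its maximum over sets of size $s$. Let $m(p,a)$ be its maximum over the sets that $a$ fits, or zero if there are none. Define
$$\ell(p,a)=\frac{\big[\,1-m(p,a)-\Gamma(1-m^*(p))\,\big]_+}{1+\Gamma}.$$
Both maxima are $1$-Lipschitz in $p$ and invariant under relabeling. So $\ell$ is a decision loss.

### D.2 A protocol that knows the codebook

Let $\phi$ be a fixed admissible map composed with a uniform permutation of $[S]$. With probability at least $0.9$, the codebook has the following three properties.

- Every codeword has length at most $2$.
- For every set $X$ of size $s$, the first two conditions for fitting hold with probability $1-o(1)$ over $\phi$.
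- For $x\ne x'$, we have $|\mathbb E_\phi\, g_{\phi(x)}\cdot g_{\phi(x')}|=O(1/S_1)$.

For the first two, a codeword exceeds length $2$, and a matrix of $s$ distinct codewords exceeds norm $3$, each with probability at most $e^{-s/2}$. The law of $\phi(X)$ does not depend on $X$. Also, $\phi$ is either a bijection or has a collision on $X$ with probability $O(s^2/S_1)=o(1)$. The third property follows from Markov's inequality, since the average of $g_{\phi(x)}$ over all $x$ has expected squared length at most $2/S_1$. Fix such a codebook.

In round one, half the users run the building block of Section 4.1 on their symbols. The resulting estimates satisfy $\mathrm{Var}(s\hat p_x)\le27c_0^2\le1$. Set $\chi_x=\mathbf 1\{\hat p_x\le2/s\}$.

In round two, each remaining user privatizes the vector $\chi_xg_{\phi(x)}$, where $x$ is her symbol. She uses the randomizer of Duchi et al. (2018), which is unbiased on a bounded ball in $\mathbb R^s$ and has output length $O(\sqrt s/\varepsilon)$. Let $y$ be $s$ times the average report. The protocol outputs $(\phi,y)$.

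If $m^*(p)\le1-1/\Gamma$, the loss is zero. Otherwise, let $X$ attain $m^*(p)$. The loss is then zero whenever the action fits $X$.

Put $d_x=sp_x-\mathbf 1_X(x)$, so that $\sum_x|d_x|\le2s/\Gamma$. Put $v_x=s\chi_xp_x-\mathbf 1_X(x)$, so that
$$v_x^2=\chi_xd_x^2+(1-\chi_x)\mathbf 1_X(x).$$
We have $|d_x|\,\mathbb E\chi_x\le4$. This is immediate when $sp_x\le4$, and follows from Chebyshev's inequality otherwise. For $x\in X$,
$$\mathbb P(\chi_x=0)\le\mathbb E|s\hat p_x-1|\le|d_x|+6c_0 .$$
Thus $\mathbb E\|v\|_2^2\le(10/\Gamma+6c_0)s$. Also, $\|v\|_1\le2s$. Since $\phi$ is independent of $v$,
$$\mathbb E\Big|y-\sum_{x\in X}g_{\phi(x)}\Big|^2\le4\,\mathbb E\|v\|_2^2+O\Big(\frac{s^2}{S_1}\Big)+O\Big(\frac{s^3}{N^2}\Big)=O\Big(\frac1\Gamma+c_0+o(1)\Big)s .$$
Choose $\Gamma$ large and $c_0$ small enough that the action fits $X$ with probability at least $1-\tau/10$. Then
$$r_\ell(Q)\le\frac{\tau}{10(1+\Gamma)}.\tag{14}$$

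### D.3 Hard families of supports

Let $u_0$ be the largest power of $256$ that is at most $S_0/s$. For large $N$,
$$u_0\ge\ln^9S_1,\qquad\ln u_0=\Omega(\min\{\ln(S/N),N\}).$$
Put $q=\tau\ln(u_0)/24$.

Fix $s$ disjoint blocks of size $u_0$ in $[S_0]$. A *configuration* consists of one symbol from each block. Let $\psi:[S_0]\to[S_1]$ be injective. We say that $(\psi,y)$ *solves* a configuration $X$ if some $Y\subseteq X$ with $|Y|\ge(1-\tau)s$ has a codeword matrix of norm at most $3$ and satisfies
$$\Big|\sum_{x\in Y}g_{\psi(x)}-y\Big|\le4\sqrt{\tau s}.$$

**Lemma 7.** *Every set $\mathcal X$ of at least $e^{-2qs}u_0^s$ configurations contains a sequence $X^1,\dots,X^K$ with the following property. With probability $1-o(1)$ over the codebook, no pair $(\psi,y)$ solves a quarter or more of its terms. The $o(1)$ is uniform in $\mathcal X$.*

**Proof.** *Step 1: a box on which $\mathcal X$ is spread out.* A box of side $u$ is a product of $u$-element subsets of the blocks, where $u$ is a power of $256$. Choose a box that maximizes $|\mathcal X\cap\mathrm{box}|/u^{3s/4}$, and call the intersection $\mathcal X'$. Comparison with the full box gives
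$$|\mathcal X'|\ge e^{-2qs}u^s,\qquad u\ge u_0e^{-8q}\ge\sqrt{u_0}.$$

Call a symbol *popular* if it lies in more than a fraction $256/u$ of $\mathcal X'$. Each side of the box has at most $u/256$ popular symbols. Split each side into $256$ equal parts, one of which contains all its popular symbols.

The configurations with at least $s/2$ popular symbols are covered by $2^s256^{s/2}$ of the resulting smaller boxes. By maximality, each smaller box holds at most a fraction $256^{-3s/4}$ of $\mathcal X'$. These configurations therefore make up at most a fraction $2^{-s}$ of $\mathcal X'$.

*Step 2: choosing the sequence.* Put
$$b=\lceil10^7\ln S_1\rceil,\qquad K=ub,\qquad j=\lfloor s/b\rfloor,\qquad t=\lceil\tau s/j\rceil .$$
For large $N$ we have $j\ge6$, $t\le b\le u^{1/4}$, and $K2^{-s}=o(1)$. Draw $X^1,\dots,X^K$ independently and uniformly from $\mathcal X'$. With positive probability, all of the following hold.

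(i) Each $X^k$ has at most $s/2$ popular symbols.

(ii) Each unpopular symbol occurs in at most $1536b$ terms.

(iii) No $X^k$ contains $t$ disjoint $j$-element subsets, each contained in some earlier term.

Property (i) follows from Step 1. For (ii), each count has mean at most $256b$, so it exceeds $1536b$ with probability at most $2^{-1536b}$.

For (iii), count the offending configurations by choosing the earlier terms, the covered coordinates, their division into subsets, and the remaining symbols. There are at most
$$K^t\,2^s\,t^{tj}\,u^{s-tj}\le2^su^{s-\tau s/3}$$
of them. They form a fraction at most $(2e^{2q}u^{-\tau/3})^s\le2^{-s}$ of $\mathcal X'$.

Fix a sequence with these properties. Remove from $X^k$ a maximal disjoint family of $j$-element subsets, each contained in an earlier term. The removed set $E^k$ has fewer than $\tau s$ symbols. What remains meets every earlier term in fewer than $j$ symbols.

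*Step 3: a union bound.* Suppose $(\psi,y)$ solves the terms indexed by a set $\mathcal K$ of size $k_*\ge K/4$. Delete $E^k$ from the witnessing subset of each such term. By the norm condition, this leaves sets $T^k\subseteq X^k\setminus E^k$ with
$$|X^k\setminus T^k|\le2\tau s,\qquad\Big|\sum_{x\in T^k}g_{\psi(x)}-y\Big|\le7\sqrt{\tau s}.\tag{15}$$

Fix $\psi$ on the $su$ symbols of the box, and fix $\mathcal K$ and the sets $T^k$. The number of choices is at most
$$S_1^{su}\,2^K\,e^{10^{-7}sK}\le e^{2\cdot10^{-7}sK+K}.\tag{16}$$

Let $A$ be the incidence matrix between the sets $T^k$ and the unpopular symbols. Let $B$ be $A$ with each column centered to have mean zero. By (i) and (ii),
$$\operatorname{tr}B^\top B\ge k_*s\big(\tfrac12-2\tau\big)-1536\,bs\ge k_*s/3 .$$
Two distinct rows of $A$ overlap in fewer than $j$ places. The overlaps of one row with all other rows sum to at most $1536\,bs$. Hence
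$$\|B^\top B\|_F^2\le\|AA^\top\|_F^2\le k_*(s^2+1536\,jbs)\le1537\,k_*s^2 .$$

Let $W$ be $s$ times the total squared deviation of the $k_*$ sums in (15) from their own mean. If (15) holds for some $y$, then $W\le49\tau s^2k_*$.

Condition on the codewords of the popular symbols. Then $W$ is a sum of $s$ independent terms $|B\zeta+v|^2$, with $\zeta$ standard Gaussian and fixed shifts $v$. For $\lambda>0$, each term satisfies
$$\mathbb Ee^{-\lambda|B\zeta+v|^2}\le\det(I+2\lambda B^\top B)^{-1/2}\le\exp\big(-\lambda\operatorname{tr}B^\top B+\lambda^2\|B^\top B\|_F^2\big).$$
Taking $\lambda=1/(10^4s)$ gives
$$\mathbb P(W\le49\tau s^2k_*)\le\exp\Big(-\frac{k_*s}{10^4}\Big(\frac13-0.1537-49\tau\Big)\Big)\le e^{-2.5\cdot10^{-6}sK}.$$
The product of this bound and (16) is $o(1)$. ∎

### D.4 A protocol that does not know the codebook

Let $Q^*$ have $Mn$ users. Draw a uniform configuration $X=(x_1,\dots,x_s)$ and an independent uniform injection $\iota:[S_0]\to[S]$. Run $Q^*$ on the uniform distribution on $\iota(X)$.

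**The posterior has high entropy.** The $x_i$ are independent. Apply Proposition 1(a) with $t=1/s$, taking $p^0$ to be uniform on the other $s-1$ symbols. This gives
$$I(X;Z,\iota)\le\sum_iI(x_i;Z\mid x_{-i},\iota)\le2MN^2/s=O(Ms).$$
Let $\kappa$ be the posterior of $X$ given $(Z,\iota)$. If the constant $c$ in the theorem is small enough, (4) shows that $\kappa(X)>e^{qs}u_0^{-s}$ with probability at most $1/10$.

**The posterior splits into hard families.** Discard the configurations whose posterior mass exceeds this threshold. While the remaining measure has support of size at least $e^{-2qs}u_0^s$, apply Lemma 7 to its support. Subtract the largest multiple of the sequence's empirical distribution that keeps the measure nonnegative.

Each step removes a point from the support, so the process ends. The mass left over is at most $e^{-qs}$. This decomposition does not depend on the codebook, and therefore
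$$\mathbb E_g\,\mathbb E_{Z,\iota}\max_{\psi,y}\kappa\{X:(\psi,y)\text{ solves }X\}\le\tfrac1{10}+\tfrac14+o(1)\le\tfrac25 .$$
By Markov's inequality, the inner expectation is at most $1/2$ with probability at least $1/5$ over the codebook. Fix such a codebook that also has the three properties in D.2.

**From actions to solutions.** Let any rule output $a=(\phi,y)$ from $Z$. Turn $\phi\circ\iota$ into an injection $\psi$ by giving unused values to all symbols involved in a collision. The pair $(\psi,y)$ depends only on $(Z,\iota)$ and the rule's own coins. So it solves $X$ with probability at most $1/2$.

If $S_0=S$, there are no collisions. Otherwise, condition on $X$, the restriction of $\iota$ to $X$, and $a$. The remaining values of $\iota$ are uniform among the unused labels. The bound on the fibers of $\phi$ then shows that some collision involves a symbol outside $X$ with probability $O(S_0^2/S_1)=o(1)$.

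Suppose there is no such collision and that $m(p,a)\ge1-\tau/2$. Then $a$ fits a set $F$ that contains all but at most $\tau s/2$ points of $\iota(X)$. Since $\phi$ is injective on $F$, at most $\tau s/2$ points of $F\cap\iota(X)$ are involved in collisions.

The other points of $F\cap\iota(X)$ form a set $\iota(Y)$ with $|Y|\ge(1-\tau)s$, on which $\psi=\phi\circ\iota$. Deleting the rest of $F$ changes the sum of codewords by at most $3\sqrt{\tau s}$. Hence $(\psi,y)$ solves $X$.

It follows that $m(p,a)<1-\tau/2$ with probability at least $1/2-o(1)$. Here $m^*(p)=1$, so
$$r_\ell(Q^*)\ge\frac{\tau}{5(1+\Gamma)}.$$
Together with (14), this proves the theorem with $\delta_0=\tau/(20(1+\Gamma))$. ∎
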